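# Dimension-Free Bayes Guarantees for Personalized Federated Learning with Linear Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-level Bayesian model gives personalized federated learning (FL) a natural benchmark, the posterior mean of a client's parameter. Self-FL (Chen et al., 2022) rests on the fact that early-stopped local training reaches this benchmark in a scalar Gaussian model. We study what remains true for the cross-entropy loss. We assume that logits are linear in the parameter, features are bounded, and client parameters are Gaussian with known mean and covariance. Let $B$ be the largest inter-client standard deviation times the feature diameter.

We prove that proximal local training has mean square error at most $1+17B^2$ times the Bayes optimum, for every dataset, dimension, and number of classes. The order $B^2$ is sharp for large $B$. A single Hessian trace tells the client its optimum to within a factor $O(1+B^2)$. For i.i.d. inputs, the excess test cross-entropy is within a factor $e^{O(B^2)}$ of that of the best predictor.

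Early stopping has no such guarantee in mean square error. We construct a $d$-dimensional logistic model with $B=\sqrt2$ and Bayes risk at most $9$. With high probability, every iterate of full-batch gradient descent started near the population mean has squared error $\Omega(d)$, for all nonnegative step sizes and momentum coefficients.

## 1 Introduction

Many personalized FL methods end with the same step. A client receives a shared model and adapts it to local data, while limiting how far it moves. It can impose the limit by stopping gradient descent early, or by adding a proximal penalty.

Chen et al. (2022) proposed to judge this step by a hierarchical model. The posterior mean is the *FL-optimal* solution, and the posterior variance measures the limit of what a client can gain. For a scalar parameter with Gaussian data, they showed that a suitable initialization and number of gradient steps produce this solution exactly. They passed to general parametric models by a large-sample approximation, and to vector parameters by replacing covariance matrices with traces.

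Personalization matters most where these approximations are unavailable. A client may have fewer examples than parameters, its features may be badly conditioned, and its loss is usually cross-entropy. Two questions arise.

*(Q1) Without a large-sample approximation, what is the limit of personalization, and can a client compute it from its own data?*

*(Q2) Does ordinary local training come close to that limit? Are early stopping and proximal training interchangeable for this purpose?*

### 1.1 Contributions

We answer both questions for linear softmax models with bounded features and a Gaussian population. This class includes binary and multinomial logistic regression, and hence last-layer personalization of a fixed network. The approximation factors depend only on one number $B$, whose square bounds the inter-client variance of any log-odds.

First, the Fisher information formula for the posterior covariance is correct within a factor $1+21B^2$ at every sample size (Theorem 2.1).

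Second, proximal training is within a factor $1+17B^2$ of the optimum on every dataset, and it comes with computable two-sided error bounds (Theorem 3.1). For i.i.d. inputs, it is within a factor $e^{O(B^2)}$ in excess test loss (Theorem 3.3). These results take the population parameters as known. Corollary 3.4 treats parameters supplied by the server.

Third, full-batch early stopping can lose a factor of order $d$ in mean square error, however it is tuned (Theorem 4.1). The order $B^2$ for proximal training cannot be improved for large $B$ (Theorem 4.3).

### 1.2 Related work

**Personalized FL.** The proximal objective is used in pFedMe (Dinh et al., 2020) and Ditto (Li et al., 2021). Our contribution is its guarantee. Earlier theory includes minimax rates (Chen et al., 2023) and exact asymptotic risks for linear regression (Cheng et al., 2023). We compare with the Bayes optimum of the particular instance.

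**Early stopping.** Grant et al. (2018) interpret fine-tuning as hierarchical Bayes. For least squares, Ali et al. (2019) prove that gradient flow has at most $1.69$ times the risk of ridge regression, for any design. Theorem 4.1 rules out a logistic counterpart. Positive results for early-stopped classification (Wu et al., 2025; Paik et al., 2025; Buna et al., 2026) bound prediction risk, so they do not conflict with it. Dauber et al. (2020) separate gradient methods from regularization using specially constructed convex losses.

**Posterior mode and mean.** Error bounds for the Laplace approximation (Spokoiny, 2023; Katsevich, 2023) give finer conclusions than ours. They need the dimension, or an effective dimension, to be small relative to the sample size, typically $d^2\ll n$. Exact comparisons for $d\asymp n$ assume random designs (Barbier et al., 2019; Aubin et al., 2020). Strong log-concavity alone bounds the error of the mode by $d$ times the largest *prior* variance (Durmus and Moulines, 2019). We bound it by a multiple of the total *posterior* variance, with no relation between $d$ and $n$. We know of no earlier bound of this kind for logistic regression.

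**Proof techniques.** We use the Brascamp–Lieb inequality, the Hessian stability of Bach (2010), Thomson's principle for electrical networks, and leave-one-out stability (Bousquet and Elisseeff, 2002). Conditioning on a noisy copy of the parameter comes from stochastic localization (Eldan, 2013) and proximal sampling (Lee et al., 2021).

## 2 Bayesian Perspective of Personalized Classification

We write $|\cdot|$ for the Euclidean norm, $|v|_P^2=v^\top Pv$, and $\preceq$ for the semidefinite order.

### 2.1 A two-level softmax model

The parameters of $M$ clients are generated by

$$
\theta_m\mid\theta_0\ \overset{\rm iid}{\sim}\ \mathcal N(\theta_0,\Sigma_0),\qquad 0\prec\Sigma_0\preceq\sigma_0^2I_d .
$$

Fix one client, call its parameter $\theta$, and put $P=\Sigma_0^{-1}$. The client has $n$ examples. Example $i$ has a finite set of labels $a$, with feature vectors $T_{ia}\in\mathbb R^d$. The features are fixed or independent of the parameters. Given $\theta$, the labels $y_i$ are drawn independently from

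$$
p_{ia}(\theta)=e^{\langle T_{ia},\theta\rangle-A_i(\theta)},\qquad A_i(\theta)=\log\sum_a e^{\langle T_{ia},\theta\rangle}.
$$

The only condition on the design is that $|T_{ia}-T_{ib}|\le D$ for all $i,a,b$, where $D>0$. We set

$$
B=\sigma_0D .
$$

For binary logistic regression with inputs $x_i$, one may take $D=\max_i|x_i|$. For multinomial regression, $D=\sqrt2\max_i|x_i|$.

The local loss and its Hessian, which is also the Fisher information, are

$$
L(\theta)=-\sum_i\log p_{iy_i}(\theta),\qquad H(\theta)=\sum_iH_i(\theta),\qquad H_i(\theta)=\operatorname{Cov}_{a\sim p_i(\theta)}(T_{ia}).
$$

Until Subsection 3.2, $\theta_0$ and $\Sigma_0$ are known. The posterior is then $\pi\propto e^{-F}$, where

$$
F(\theta)=L(\theta)+\tfrac12|\theta-\theta_0|_P^2 .
$$

The posterior risk of a model $v$, and its minimum over $v$, are

$$
R(v)=\mathbb E_\pi|v-\theta|^2,\qquad V^*=\operatorname{tr}\operatorname{Cov}_\pi(\theta).
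$$

Given the population parameters, other clients carry no further information about $\theta$. Hence $\mathbb EV^*$ is a lower bound on the mean square error of every FL algorithm, with any number of clients.

### 2.2 The limit of personalization

**Theorem 2.1.** *For every dataset in the model of Subsection 2.1,*

$$
\operatorname{Cov}_\pi(\theta)\ \preceq\ \mathbb E_\pi\big(P+H(\theta)\big)^{-1}\ \preceq\ (1+21B^2)\operatorname{Cov}_\pi(\theta).
$$

The left inequality is due to Brascamp and Lieb (1976). The right one is a dimension-free converse.

**Remark 2.2 (Interpretation of the limit).** The matrix $H$ does not depend on the labels. Averaging over them shows that the Bayes risk agrees, within the factor $1+21B^2$, with

$$
\mathbb E_{\theta\sim\mathcal N(\theta_0,\Sigma_0)}\operatorname{tr}\big(\Sigma_0^{-1}+H(\theta)\big)^{-1}.
$$

Up to this factor, inter-client and intra-client precisions add as they do in a Gaussian model. This holds even when the local data are separable and no maximum likelihood estimate exists.

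## 3 Proposed Solution for Local Training

### 3.1 From the posterior to a proximal rule

The client computes a model and an uncertainty estimate:

$$
\hat\theta=\arg\min_v\Big\{L(v)+\tfrac12|v-\theta_0|_P^2\Big\},\qquad 
\hat V=\operatorname{tr}\big(P+16D^2I+H(\hat\theta)\big)^{-1}. \tag{1}
$$

**Theorem 3.1.** *For every dataset in the model of Subsection 2.1,*

$$
R(\hat\theta)\le(1+17B^2)\,V^* \tag{2}
$$

*and*

$$
\tfrac13\hat V\ \le\ V^*\ \le\ R(\hat\theta)\ \le\ 3(1+17B^2)\,\hat V. \tag{3}
$$

**Remark 3.2 (Interpretation of Theorem 3.1).**

- *Small heterogeneity.* As $B\to0$, the ratio $R(\hat\theta)/V^*$ tends to one, uniformly over dimensions and datasets.
- *Tuning.* The model $\hat\theta$ needs no estimate of intra-client uncertainty.
- *Self-assessment.* Chen et al. (2022) close by asking how to tell whether a given client model has reached its limit. By (2), (3), and the triangle inequality, $|v-\hat\theta|^2+\hat V$ agrees with $R(v)$ within a factor $O(1+B^2)$ for every $v$. The client can compare this number with $\hat V$.

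The proof has two steps. When the prior is tight, the posterior mean nearly minimizes the penalized loss, with a duality gap of at most $D^2$ times the posterior variance. A general prior is made tight by revealing a noisy copy of $\theta$. Averaging over this copy costs only a further $16D^2$ times the variance.

We next consider prediction. Suppose that the feature families $(T_{ia})_a$ of the training examples and of one test example are i.i.d. Their common distribution is arbitrary, subject to the diameter bound $D$. The excess test cross-entropy of a predicted label distribution $\hat p$ is

$$
\mathbb E\,\mathrm{KL}\big(p_{\rm test}(\theta)\,\|\,\hat p\big),
$$

where the expectation includes $\theta$. Let $\mathcal E$ be its value for $\hat p=p_{\rm test}(\hat\theta)$. Let $\mathcal E^*$ be its infimum over all predictors, including those outside the softmax model.

**Theorem 3.3.** *In this setting, $\mathcal E\le e^{CB^2}\mathcal E^*$ for an absolute constant $C$.*

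### 3.2 Unknown population parameters

Give $(\theta_0,\Sigma_0)$ any hyperprior with $\Sigma_0\preceq\sigma_0^2I$ for which the posterior is proper. Let

$$
V_m^{\rm FL}=\operatorname{tr}\operatorname{Cov}(\theta_m\mid\text{all clients' data})
$$

be the optimal risk of client $m$ in the finite federation. Expectations in the next statement are conditional on all the data.

**Corollary 3.4.**

*(a) Suppose that the server broadcasts one posterior draw of $(\theta_0,\Sigma_0)$, and that each client uses it in (1). Then every client satisfies*

$$
\mathbb E|\hat\theta_m-\theta_m|^2\le(2+17B^2)V_m^{\rm FL}.
$$

*(b) Suppose that $\Sigma_0=\sigma_0^2I$ is known, and that the client uses an arbitrary estimate $\tilde\theta_0$ in (1). Then*

$$
\big(\mathbb E|\hat\theta_m-\theta_m|^2\big)^{1/2}\le\big((1+17B^2)V_m^{\rm FL}\big)^{1/2}+\big(\mathbb E|\tilde\theta_0-\theta_0|^2\big)^{1/2}.
$$

## 4 Worst-Case Studies

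### 4.1 Failure of early stopping

Call $w^0,w^1,\dots$ a *fine-tuning sequence* if

$$
w^{\ell+1}=w^\ell-\sum_{t\le\ell}\eta_{\ell t}\nabla L(w^t),\qquad \eta_{\ell t}\ge0 . \tag{4}
$$

This covers full-batch gradient descent with any step-size schedule, with or without heavy-ball momentum.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. For every large $d$, there is a binary logistic model with*

$$
\Sigma_0=I_d,\qquad n\le2d^2,\qquad |x_i|\le\sqrt2,\qquad |\langle x_i,\theta_0\rangle|\le3\log d,
$$

*whose Bayes risk is at most $9$. With probability tending to one as $d\to\infty$, all fine-tuning sequences with $|w^0-\theta_0|\le c_0\sqrt d$ simultaneously satisfy*

$$
\inf_{\ell\ge0}|w^\ell-\theta|^2\ge c_0d .
$$

**Remark 4.2 (Interpretation of Theorem 4.1).** In this model, the untrained shared model has risk $d$, and proximal training has risk at most $315$. Early stopping improves on no training by at most a constant factor, even if its schedule is chosen with knowledge of $\theta$.

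The cause is a temporary drift. The first steps move many coordinates in a common direction, which causes errors on examples that the shared model classified confidently. Correcting those errors pushes the model far along a direction that the data barely constrain. Nothing in the unpenalized loss pushes it back.

### 4.2 Dependence on heterogeneity

**Theorem 4.3.** *There are absolute constants $c_1,B_0>0$ such that, for every $B\ge B_0$, some binary logistic model with $\Sigma_0=I$ and $|x_i|\le B$ satisfies*

$$
\mathbb E R(\hat\theta)\ge c_1B^2\,\mathbb EV^*.
$$

Thus the order of (2) is sharp even after averaging over correctly specified data. The construction uses the incidental-parameter bias of Neyman and Scott (1948).

## 5 Concluding Remarks

For linear softmax models with bounded $B$, one convex optimization attains the hierarchical Bayes limit up to a constant, and one trace measures that limit. The correspondence between early stopping and Bayes estimation can fail by a factor of order $d$ in the same class.

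Several questions remain. Theorem 4.1 concerns parameter error and full-batch gradients, and makes no claim about test loss or minibatch methods. We do not know the best dependence on $B$ in Theorem 3.3. Corollary 3.4 does not supply an inexpensive aggregation rule for the server. Models whose logits are nonlinear in the personalized parameter are outside our analysis.

The **Appendix** contains all proofs.

---

# Appendix

Section A collects the tools. Section B proves Theorems 2.1 and 3.1 and Corollary 3.4. Sections C, D, and E prove Theorems 3.3, 4.1, and 4.3.

## A Notation and Auxiliary Results

Let $\rho\propto e^{-\Phi}$, where $\Phi$ is smooth with bounded Hessian and $\nabla^2\Phi\succeq\alpha I$ for some $\alpha>0$. We use the following standard facts:

$$
\mathbb E_\rho\nabla\Phi=0,\qquad \mathbb E_\rho\langle\nabla\Phi(\theta),\theta\rangle=d, \tag{5}
$$

$$
(\mathbb E_\rho\nabla^2\Phi)^{-1}\preceq\operatorname{Cov}_\rho(\theta)\preceq\mathbb E_\rho(\nabla^2\Phi)^{-1}, \tag{6}
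$$

$$
\mathbb E_\rho e^{h-\mathbb E_\rho h}\le e^{\operatorname{Lip}(h)^2/(2\alpha)}. \tag{7}
$$

These are integration by parts, the Cramér–Rao and Brascamp–Lieb inequalities, and the Bakry–Émery–Herbst bound (see Bakry et al., 2014).

For probability vectors, write $h^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$, and recall that $h^2\le\mathrm{KL}\le\chi^2$. Put

$$
\mathcal K(v,v')=\sum_i\mathrm{KL}\big(p_i(v)\,\|\,p_i(v')\big).
$$

Each $\log p_{ia}$ is $D$-Lipschitz. Since a variance is a minimum of second moments, it follows that

$$
e^{-D|v-v'|}H_i(v')\preceq H_i(v)\preceq e^{D|v-v'|}H_i(v'). \tag{8}
$$

For a distribution $\rho$ with mean $\mu$, define

$$
\bar p_i=\mathbb E_\rho\,p_i(\theta),\qquad \Gamma(\rho)=\sum_i\mathrm{KL}\big(\bar p_i\,\|\,p_i(\mu)\big).
$$

**Lemma A.1.** *Let $\rho\propto e^{-L-q}$, where $q$ is quadratic with Hessian $Q\succeq(D^2/\varepsilon)I$ for some $\varepsilon>0$. Let $\mu$ and $S$ be its mean and covariance, and put*

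$$
G=(Q+H(\mu))^{-1},\qquad t_{ia}=T_{ia}-\nabla A_i(\mu),\qquad g_{ia}=t_{ia}^\top Gt_{ia},\qquad \xi_{ia}=\langle t_{ia},\theta-\mu\rangle .
$$

*Then the following hold.*

*(a)* $\ e^{-2\varepsilon}G\preceq S\preceq\mathbb E_\rho(Q+H(\theta))^{-1}\preceq(Q+e^{-2\varepsilon}H(\mu))^{-1}\preceq e^{2\varepsilon}G$.

*(b) The function $\psi(u)=\log\mathbb E_\rho e^{u\xi_{ia}}$ satisfies $\psi''\le e^{3\varepsilon}g_{ia}$ on $[0,1]$.*

*(c)* $\ \Gamma(\rho)\le\frac12e^{7\varepsilon}\min\{D^2\operatorname{tr}G,\ \varepsilon\operatorname{tr}(GH(\mu))\}$.

*Proof.* We omit the index $i$ where possible. Note that $|t_a|\le D$ and $g_a\le\varepsilon$. Moreover,

$$
p_a(\theta)=p_a(\mu)e^{\xi_a}/Z,\qquad Z=\sum_bp_b(\mu)e^{\xi_b}\ge1, \tag{9}
$$

where $Z\ge1$ follows from $\sum_bp_b(\mu)\xi_b=0$.

(a) Write $H(\theta)=\sum_jw_j(\theta)z_jz_j^\top$. Here $j$ ranges over triples $(i,a,b)$ with $a<b$, and

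$$
w_j=p_{ia}p_{ib},\qquad z_j=T_{ia}-T_{ib}.
$$

By (7) and (9),

$$
\mathbb E\frac{w_j(\theta)}{w_j(\mu)}\le\mathbb Ee^{\xi_a+\xi_b}\le e^{2\varepsilon},
$$

$$
\mathbb E\frac{w_j(\mu)}{w_j(\theta)}=\sum_{a',b'}p_{a'}(\mu)p_{b'}(\mu)\,\mathbb Ee^{\xi_{a'}-\xi_a+\xi_{b'}-\xi_b}\le e^{2\varepsilon}.
$$

The first bound gives $\mathbb EH(\theta)\preceq e^{2\varepsilon}H(\mu)$. With (6), this proves the first two inequalities of (a).

For the third, fix $v$. Set $c_j=e^{-2\varepsilon}w_j(\mu)$ and $y=(Q+e^{-2\varepsilon}H(\mu))^{-1}v$, so that $v=Qy+\sum_jc_j\langle z_j,y\rangle z_j$. Maximizing term by term gives

$$
\begin{aligned}
v^\top(Q+H(\theta))^{-1}v
&=\sup_u\Big\{2\langle v,u\rangle-|u|_Q^2-\sum_jw_j(\theta)\langle z_j,u\rangle^2\Big\}\\
&\le|y|_Q^2+\sum_j\frac{c_j^2\langle z_j,y\rangle^2}{w_j(\theta)} .
\end{aligned}
$$

Since $\mathbb E[1/w_j(\theta)]\le1/c_j$, the expectation is at most $\langle v,y\rangle$. The last inequality of (a) is immediate.

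(b) The tilted law $\rho_u\propto e^{u\xi_a}\rho$ has the same form as $\rho$, with the same $Q$. Its mean and covariance satisfy $d\mu_u/du=S_ut_a$ and $S_u\preceq(\varepsilon/D^2)I$. Thus $D|\mu_u-\mu|\le\varepsilon$ for $u\in[0,1]$. Part (a) for $\rho_u$ and (8) give $S_u\preceq e^{3\varepsilon}G$. Finally, $\psi''(u)=t_a^\top S_ut_a$.

(c) We have $\psi(0)=\psi'(0)=0$, so $\psi(1)\le e^{3\varepsilon}g_a/2$. Also $\psi(1)\le\varepsilon/2$ by (7). Therefore

$$
\mathbb Ee^{\xi_a}\le1+\psi(1)e^{\psi(1)}\le1+\gamma g_a,\qquad \gamma=\tfrac12e^{7\varepsilon/2}.
$$

Let $r_a=\bar p_a/p_a(\mu)$ and $\bar g=\sum_bp_b(\mu)g_b$. By (9) and Jensen's inequality,

$$
1-\gamma\bar g\le\frac1{\mathbb EZ}\le e^{-\mathbb E\log Z}\le r_a\le1+\gamma g_a .
$$

Hence

$$
\mathrm{KL}(\bar p\,\|\,p(\mu))\le\sum_ap_a(\mu)(r_a-1)^2\le2\gamma^2\sum_ap_a(\mu)g_a^2 .
$$

Now sum over $i$, using $\sum_{i,a}p_{ia}(\mu)t_{ia}t_{ia}^\top=H(\mu)$. The bound $g_a^2\le D^2|Gt_a|^2$ gives the first term of the minimum, because $GH(\mu)G\preceq G$. The bound $g_a^2\le\varepsilon g_a$ gives the second. ∎

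**Lemma A.2.** *For any distribution $\rho$ with mean $\mu$,*

$$
|\mu-\hat\theta|_P^2+\mathcal K(\hat\theta,\mu)+\sum_i\mathrm{KL}\big(\bar p_i\,\|\,p_i(\hat\theta)\big)=\Gamma(\rho)+\langle\mathbb E_\rho\nabla F,\ \mu-\hat\theta\rangle .
$$

*Proof.* Since $\sum_a\bar p_{ia}T_{ia}=\mathbb E_\rho\nabla A_i$,

$$
\mathrm{KL}(\bar p_i\|p_i(v))-\mathrm{KL}(\bar p_i\|p_i(\mu))=A_i(v)-A_i(\mu)-\langle\mathbb E_\rho\nabla A_i,v-\mu\rangle .
$$

The remaining part of $F$ is quadratic. Taking $v=\hat\theta$ gives

$$
F(\hat\theta)-F(\mu)=\langle\mathbb E_\rho\nabla F,\hat\theta-\mu\rangle+\tfrac12|\hat\theta-\mu|_P^2+\sum_i\mathrm{KL}(\bar p_i\|p_i(\hat\theta))-\Gamma(\rho).
$$

Since $\nabla F(\hat\theta)=0$, we also have $F(\mu)-F(\hat\theta)=\frac12|\mu-\hat\theta|_P^2+\mathcal K(\hat\theta,\mu)$. Add the two identities. ∎

**Lemma A.3.** *For any $v,v'$, there is a matrix $E\succeq0$ with*

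$$
H(v)\preceq2H(v')+E,\qquad \operatorname{tr}E\le2D^2\min\{\mathcal K(v,v'),\mathcal K(v',v)\}.
$$

*Proof.* With $t_{ia}=T_{ia}-\nabla A_i(v')$, we have $H_i(v)\preceq\sum_ap_{ia}(v)t_{ia}t_{ia}^\top$. Apply $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ to each coefficient. Then use $|t_{ia}|\le D$ and $h^2\le\mathrm{KL}$. ∎

## B Proofs of Theorems 2.1 and 3.1 and Corollary 3.4

Fix the data and let $\lambda=16D^2$. Draw $\theta\sim\pi$ and $Y\mid\theta\sim\mathcal N(\theta,\lambda^{-1}I)$. The conditional law of $\theta$ given $Y$ is

$$
\rho_Y\propto\exp\big(-F(\theta)-\tfrac\lambda2|\theta-Y|^2\big).
$$

Lemma A.1 applies with

$$
Q=P+\lambda I,\qquad \varepsilon=\frac{B^2}{1+16B^2}\le\frac1{16}.
$$

Write $\mu_Y,S_Y,G_Y$ for the corresponding quantities, and put

$$
U=\mathbb E\operatorname{tr}S_Y=\mathbb E|\theta-\mu_Y|^2\le V^*.
$$

**Proof of Theorem 2.1.** The left inequality is (6). For the right one, total covariance and Lemma A.1(a) give

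$$
\operatorname{Cov}_\pi(\theta)\succeq\mathbb ES_Y\succeq e^{-4\varepsilon}\,\mathbb E_\pi(Q+H(\theta))^{-1}.
$$

Moreover, $Q+H\preceq(1+16B^2)(P+H)$. The claim follows from

$$
(1+16B^2)e^{4\varepsilon}\le(1+16B^2)(1+5\varepsilon)=1+21B^2.\qquad∎
$$

**Proof of (2).** By Lemma A.1(a) and (c),

$$
\Gamma(\rho_Y)\le\tfrac12e^{9\varepsilon}D^2\operatorname{tr}S_Y\le D^2\operatorname{tr}S_Y .
$$

By (5), $\mathbb E_{\rho_Y}\nabla F=\lambda(Y-\mu_Y)$. The residual $\theta-\mu_Y$ is orthogonal to functions of $Y$, and the noise $Y-\theta$ is orthogonal to functions of $\theta$. Consequently,

$$
\mathbb E\langle Y-\mu_Y,\mu_Y-\hat\theta\rangle
=\mathbb E\langle Y-\theta,\mu_Y-\hat\theta\rangle
=\mathbb E\langle Y-\theta,\mu_Y-\theta\rangle=U .
$$

Apply Lemma A.2 to $\rho_Y$ and average over $Y$. This yields

$$
\mathbb E|\mu_Y-\hat\theta|_P^2+\mathbb E\,\mathcal K(\hat\theta,\mu_Y)\le(D^2+\lambda)U=17D^2U. \tag{10}
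$$

Since $P\succeq\sigma_0^{-2}I$,

$$
R(\hat\theta)=U+\mathbb E|\mu_Y-\hat\theta|^2\le(1+17B^2)U. \tag{11}
$$

Together with $U\le V^*$, this proves (2). ∎

**Proof of (3).** By (11), it suffices to show that $\hat V/3\le U\le3\hat V$. Let $W(v)=Q+H(v)\succeq\lambda I$. With $E$ from Lemma A.3, we have $W(v)\preceq2W(v')+E$. The function $X\mapsto\operatorname{tr}X^{-1}$ is decreasing and convex, so

$$
\operatorname{tr}W(v)^{-1}\ge\tfrac12\operatorname{tr}W(v')^{-1}-\frac{\operatorname{tr}E}{4\lambda^2}.
$$

Use this for the pair $\hat\theta,\mu_Y$ in both orders, and apply (10). We obtain

$$
\hat V\le2\,\mathbb E\operatorname{tr}G_Y+\tfrac{17}{256}U,\qquad 
\mathbb E\operatorname{tr}G_Y\le2\hat V+\tfrac{17}{256}U .
$$

Lemma A.1(a) gives $e^{-1/8}U\le\mathbb E\operatorname{tr}G_Y\le e^{1/8}U$. Hence $\hat V\le2.4\,U$ and $U\le2.5\,\hat V$. ∎

**Proof of Corollary 3.4.** Let $\zeta=(\theta_0,\Sigma_0)$. Let $\mu(\zeta)$ and $\hat\theta(\zeta)$ be the conditional posterior mean and the proximal solution of client $m$. Decompose $V_m^{\rm FL}=V_1+V_2$, where

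$$
V_1=\mathbb E\operatorname{tr}\operatorname{Cov}(\theta_m\mid\zeta),\qquad V_2=\mathbb E|\mu(\zeta)-\mathbb E\theta_m|^2.
$$

By (2), $\mathbb E|\hat\theta(\zeta)-\mu(\zeta)|^2\le17B^2V_1$.

In (a), the server's draw is independent of $\theta_m$ given the data. The risk is therefore

$$
V_m^{\rm FL}+\mathbb E|\hat\theta(\zeta)-\mathbb E\theta_m|^2\le V_m^{\rm FL}+\big(\sqrt{17B^2V_1}+\sqrt{V_2}\big)^2\le(2+17B^2)V_m^{\rm FL}.
$$

In (b), the proximal solution is a $1$-Lipschitz function of its center. Apply the triangle inequality in $L^2$, then (2) and $V_1\le V_m^{\rm FL}$. ∎

## C Proof of Theorem 3.3

Put $\varepsilon=B^2$. In this section, $X\lesssim X'$ means $X\le Ce^{C\varepsilon}X'$ for an absolute constant $C$.

Draw $n+1$ labeled examples. Let $\pi,\mu,S,\hat\theta,\bar p_i$ refer to this full sample. Lemma A.1 applies to $\rho=\pi$ with $Q=P$. When example $i$ is removed, let $\bar p_i'$ be the posterior predictive for it, and let $\hat\theta_i'$ be the proximal solution. Put

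$$
I_i=\mathbb E_\pi\mathrm{KL}(p_i(\theta)\,\|\,\bar p_i),\qquad \mathcal I=\sum_iI_i.
$$

The posterior predictive minimizes expected cross-entropy. Hence, by exchangeability,

$$
\mathbb EI_i\le\mathbb E\,\mathrm{KL}(p_i(\theta)\|\bar p_i')=\mathcal E^*,\qquad 
(n+1)(\mathcal E-\mathcal E^*)=\mathbb E\sum_i\mathrm{KL}\big(\bar p_i'\,\|\,p_i(\hat\theta_i')\big).
$$

Since $1+C\varepsilon e^{C\varepsilon}\le e^{2C\varepsilon}$, it suffices to prove, for every dataset, that

$$
\sum_i\mathrm{KL}\big(\bar p_i'\,\|\,p_i(\hat\theta_i')\big)\lesssim\varepsilon\,\mathcal I. \tag{12}
$$

**Step 1: effective dimension.** For $X\succeq0$, let $\kappa(X)=\operatorname{tr}X(P+X)^{-1}$. This function is increasing and concave, vanishes at zero, and has gradient at most $\sigma_0^2I$. Put $k=\kappa(H(\mu))$. Lemma A.1(a) and (5) give

$$
e^{-2\varepsilon}k\le\kappa(e^{-2\varepsilon}H(\mu))\le d-\operatorname{tr}(PS)=\sum_{i,a}\mathbb E_\pi\big[(p_{ia}(\theta)-\bar p_{ia})\xi_{ia}\big].
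$$

By Cauchy–Schwarz and $h^2\le\mathrm{KL}$, the square of the last sum is at most

$$
2\,\mathcal I\sum_{i,a}\mathbb E_\pi\big[(p_{ia}(\theta)+\bar p_{ia})\xi_{ia}^2\big].
$$

Lemma A.1(b) gives $\mathbb E\xi_{ia}^2\lesssim g_{ia}$ and

$$
\mathbb Ee^{\xi_{ia}}\xi_{ia}^2=e^{\psi(1)}\big(\psi''(1)+\psi'(1)^2\big)\lesssim g_{ia}.
$$

By (9), the sum multiplying $\mathcal I$ is therefore $\lesssim\sum_{i,a}p_{ia}(\mu)g_{ia}=k$. Thus $k\lesssim\mathcal I$.

**Step 2: the full sample.** Since $\mathbb E_\pi\nabla F=0$, Lemmas A.2 and A.1(c) give

$$
\mathcal K(\hat\theta,\mu)+\sum_i\mathrm{KL}(\bar p_i\|p_i(\hat\theta))\le\Gamma(\pi)\lesssim\varepsilon k\lesssim\varepsilon\,\mathcal I. \tag{13}
$$

Lemma A.3 then implies

$$
\kappa(H(\hat\theta))\le2k+2\varepsilon\,\mathcal K(\hat\theta,\mu)\lesssim\mathcal I. \tag{14}
$$

**Step 3: removing an example from the posterior.** The posterior without example $i$ has density

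$$
w=p_{iy_i}^{-1}\big/\,\mathbb E_\pi p_{iy_i}^{-1}
$$

with respect to $\pi$. Each $\log p_{ia}$ is $D$-Lipschitz, so (7) and Jensen's inequality give

$$
e^{-\varepsilon}\le\bar p_{ia}'/\bar p_{ia}\le e^{2\varepsilon},\qquad \mathbb E_\pi p_{ia}^2\lesssim\bar p_{ia}^2,\qquad \mathbb E_\pi(w-1)^4\lesssim\varepsilon^2 .
$$

For the last bound, note that $\log w$ is sub-Gaussian with variance proxy $\varepsilon$ and mean in $[-\varepsilon/2,0]$, and that $|w-1|\le|\log w|e^{|\log w|}$.

Now $\bar p_{ia}'-\bar p_{ia}=\mathbb E_\pi[(p_{ia}-\bar p_{ia})(w-1)]$. Factoring $p_{ia}-\bar p_{ia}$ as a difference of squares and applying Cauchy–Schwarz twice gives

$$
(\bar p_{ia}'-\bar p_{ia})^2\lesssim\varepsilon\,\bar p_{ia}\,\mathbb E_\pi\big(\sqrt{p_{ia}}-\sqrt{\bar p_{ia}}\big)^2.
$$

Hence

$$
\sum_ih^2(\bar p_i',\bar p_i)\lesssim\varepsilon\,\mathcal I. \tag{15}
$$

**Step 4: removing an example from the optimization.** Let $\Delta=\hat\theta_i'-\hat\theta$. The vector $\nabla F(\hat\theta_i')$ is the gradient of a single loss term, so its norm is at most $D$. Strong convexity gives $D|\Delta|\le\varepsilon$. By (8),

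$$
e^{-\varepsilon}\Delta^\top(P+H(\hat\theta))\Delta\le\langle\nabla F(\hat\theta_i'),\Delta\rangle\le\varepsilon .
$$

Using (8) again,

$$
\mathrm{KL}\big(p_i(\hat\theta)\|p_i(\hat\theta_i')\big)\lesssim\Delta^\top H_i(\hat\theta)\Delta\lesssim\varepsilon\operatorname{tr}\big[H_i(\hat\theta)(P+H(\hat\theta))^{-1}\big].
$$

Summing and applying (14) gives

$$
\sum_ih^2\big(p_i(\hat\theta),p_i(\hat\theta_i')\big)\lesssim\varepsilon\,\mathcal I. \tag{16}
$$

Also, $p_{ia}(\hat\theta_i')/p_{ia}(\hat\theta)\in[e^{-\varepsilon},e^{\varepsilon}]$.

**Step 5: combining the bounds.** The function $\phi(u,v)=u\log(u/v)-u+v$ agrees, within absolute constants, with $(\sqrt u-\sqrt v)^2(1+\log_+(u/v))$. If $u'/u$ and $v'/v$ lie in $[e^{-2\varepsilon},e^{2\varepsilon}]$, then

$$
\phi(u',v')\lesssim\phi(u,v)+(\sqrt u-\sqrt{u'})^2+(\sqrt v-\sqrt{v'})^2.
$$

For $u\le4v$, this follows from the triangle inequality for square roots. For $u>4v$, it follows from $\phi(u',v')\lesssim u(1+\log(u/v))\lesssim\phi(u,v)$.

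Apply this with $(u,v,u',v')=(\bar p_{ia},\,p_{ia}(\hat\theta),\,\bar p'_{ia},\,p_{ia}(\hat\theta'_i))$ and sum over $i$ and $a$. Then (13), (15), and (16) give (12). ∎

## D Proof of Theorem 4.1

Let $\operatorname{sig}(t)=1/(1+e^{-t})$, and let $g$ be standard normal. Set

$$
\beta=\mathbb E\operatorname{sig}(g-1)-\operatorname{sig}(-1),\qquad c=\beta^2/100.
$$

We have $0<\beta<1/4$, because

$$
\frac{\operatorname{sig}(t-1)+\operatorname{sig}(-t-1)}2=\frac12-\frac{\sinh1}{2(\cosh1+\cosh t)}
$$

increases strictly in $|t|$ from $\operatorname{sig}(-1)>1/4$ to $1/2$.

**Construction.** Let $b=\lceil\log^3d\rceil$, $J=\lfloor(d-1)/b\rfloor$, and $k=Jb$. For large $d$, we have $k\ge d/2$. Divide the first $k$ coordinates into $J$ blocks of size $b$. The inputs are of two types:

- $d$ copies of the basis vector $e_i$, for each $i<d$;
- $db$ copies of $x_j=b^{-1/2}\sum_{i\in\text{block }j}e_i+J^{-1/2}e_d$, for each $j\le J$.

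Set $\theta_{0,i}=-1$ for $i<d$. Choose $\theta_{0,d}$ so that $\langle x_j,\theta_0\rangle=-3\log d$ for all $j$. The stated bounds on the sample size, the inputs, and the logits hold.

Keeping only the first type of input in $H$, inequality (6) gives

$$
\mathbb EV^*\le1+\mathbb E\frac1{\operatorname{sig}'(g-1)}=3+2e^{1/2}\cosh1<9.
$$

**A typical event.** Let $\hat y_i$ be the average label at input $e_i$. Write $\operatorname{av}$ for an average over one block. With probability tending to one, the following all hold:

1. Every label at every $x_j$ is zero.
2. $|\theta_d-\theta_{0,d}|\le\log d$.
3. In every block,

$$
\operatorname{av}\hat y_i\ge\operatorname{sig}(-1)+\tfrac34\beta,\qquad |\operatorname{av}(\theta_i+1)|\le c,\qquad \operatorname{av}(\theta_i+1)^2\ge\tfrac12.
$$

Item 1 fails with probability at most $d^2e^{1-3\log d}$. Item 2 is a Gaussian tail bound. Each condition in item 3 fails in a given block with probability $e^{-\Omega(b)}$, by Hoeffding's inequality and Gaussian tail bounds, so a union bound applies. The rest of the proof is deterministic on this event.

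**The iterates.** By (4),

$$
w^\ell=w^0-d^{-1}\sum_{t<\ell}\omega_{\ell t}\nabla L(w^t),
$$

where $\omega_{\ell t}\ge0$ is nondecreasing in $\ell$. Define

$$
s_\ell=\sum_{t<\ell}\omega_{\ell t},\qquad u_{j\ell}=\sqrt b\sum_{t<\ell}\omega_{\ell t}\operatorname{sig}(\langle x_j,w^t\rangle),\qquad \bar u_\ell=\frac1J\sum_ju_{j\ell}.
$$

All three are nondecreasing in $\ell$. For $i$ in block $j$,

$$
w_i^\ell=w_i^0+\sum_{t<\ell}\omega_{\ell t}\big(\hat y_i-\operatorname{sig}(w_i^t)\big)-u_{j\ell},\qquad 
w_d^\ell=w_d^0-\sqrt k\,\bar u_\ell. \tag{17}
$$

Assume that $|w^0-\theta_0|\le c\sqrt k$, and fix an index $\ell_*$. If $\bar u_{\ell_*}>2c$, then

$$
|w_d^{\ell_*}-\theta_d|\ge c\sqrt k-\log d\ge c\sqrt k/2,
$$

which is the required bound. Assume from now on that $\bar u_{\ell_*}\le2c$.

By Markov's inequality, at least half of the blocks satisfy both

$$
u_{j\ell_*}\le8c\qquad\text{and}\qquad\operatorname{av}(w_i^0+1)^2\le4c^2.
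$$

Fix such a block, and put $z_\ell=\operatorname{av}(w_i^\ell+1)$. For $\ell\le\ell_*$, (17) gives

$$
\big(\operatorname{av}(w_i^\ell+1)^2\big)^{1/2}\le s_\ell+10c,\qquad 
\langle x_j,w^\ell\rangle\ge\sqrt b\,(z_\ell-3c)-3\log d. \tag{18}
$$

Call $\ell$ *early* if $s_\ell\le\beta/2$, and *late* otherwise. At an early index, the first quantity in (18) is at most $\beta$. Since $\operatorname{sig}$ is $\frac14$-Lipschitz, every early $\ell\le\ell_*$ satisfies

$$
\operatorname{av}\big(\hat y_i-\operatorname{sig}(w_i^\ell)\big)\ge\beta/2. \tag{19}
$$

We claim that $z_\ell\ge4c$ at every late $\ell\le\ell_*$, and argue by induction. Suppose that the claim holds at all late $t<\ell$. For large $d$, (18) then gives $\langle x_j,w^t\rangle\ge0$ at these indices. Let $s'$ be the sum of $\omega_{\ell t}$ over them. Then $\sqrt b\,s'/2\le u_{j\ell}\le8c$. By (17) and (19),

$$
z_\ell\ge-2c+(s_\ell-s')\frac\beta2-s'-8c\ge\frac{\beta^2}4-10c-\frac{32c}{\sqrt b}\ge4c .
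$$

This proves the claim.

If $\ell_*$ is early, the root mean square error in the block is at least $2^{-1/2}-\beta\ge3c$. If $\ell_*$ is late, it is at least $4c-c=3c$. Summing over at least $J/2$ blocks gives $|w^{\ell_*}-\theta|^2\ge9c^2k/2$.

In all cases the squared error is at least $c^2k/4\ge c^2d/8$. The theorem follows with $c_0=c^2/8$. ∎

## E Proof of Theorem 4.3

**Construction.** Let $K=B/2$, and let $r>0$ be a small absolute constant, chosen below. In dimension $k+1$, write

$$
\theta-\theta_0=(z_1,\dots,z_k,u),\qquad \gamma=\sqrt{4K/k},\qquad v_i=Kz_i,\qquad a=\gamma u.
$$

Take $N$ copies of each input $\pm Ke_i+\gamma e_{k+1}$, and set $\theta_0=\gamma^{-1}\log(r/N)e_{k+1}$. For large $k$, the inputs have norm at most $B$.

Let $N\to\infty$ with $k$ fixed. The numbers of positive labels converge, in total variation jointly with $\theta-\theta_0$, to conditionally independent counts

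$$
n_{i,\pm}\sim\operatorname{Poisson}(re^{a\pm v_i}).
$$

For fixed counts, the objectives converge locally uniformly up to additive constants. They are uniformly strongly convex, so their minimizers converge. By Fatou's lemma, the lower limit of the proximal risk is at least its value in the Poisson model. Approximating the Poisson Bayes rule by bounded rules shows that the upper limit of the Bayes risk is at most its Poisson value. It therefore suffices to treat the Poisson model.

**One coordinate.** First let the true value of $a$ be zero. Put $\Delta=n_+-n_-$ and $\Lambda=re^{|v|}$. For $v\ge0$, and symmetrically for $v<0$,

$$
\mathbb E[(\Delta-\Lambda)^2\mid v]\le3\Lambda,\qquad \mathbb P\big(|\Delta-\Lambda|>\Lambda/2\mid v\big)\le12/\Lambda. \tag{20}
$$

This coordinate's contribution to the proximal objective, minimized over $v$, is the convex function

$$
f(a)=\min_v\Big\{2re^a\cosh v-\Delta v-(n_++n_-)a+\frac{v^2}{2K^2}\Big\}.
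$$

Put $r'=er$, and let $\hat v$ be the minimizer at $a=1$. It satisfies $2r'\sinh|\hat v|+|\hat v|/K^2=|\Delta|$. Hence

$$
f'(1)=2r'\cosh\hat v-n_+-n_-\le2r'e^{-|\hat v|}-|\hat v|/K^2. \tag{21}
$$

Assume that $2r'\le1$ and $K^2\ge1/r'$. Then $|\Delta|\le2r'e^{|\hat v|}$. By (20) and Fatou's lemma,

$$
\liminf_{K\to\infty}\mathbb E|\hat v|/K\ge\mathbb E|z|>3/4.
$$

Also, $\mathbb E[e^{-|\hat v|}\mid v]\le\min\{1,14/\Lambda\}$. The density of $v$ is at most $1/K$, so

$$
\mathbb Ee^{-|\hat v|}\le\frac{2\,(1+\log(14/r))}K.
$$

Fix $r$ small enough and then take $K$ large. Inequality (21) gives

$$
\mathbb Ef'(1)\le-\frac1{2K}. \tag{22}
$$

For comparison, consider the estimator $\tilde v=\operatorname{sign}(\Delta)\log(|\Delta|/r)$, with $\tilde v=0$ when $\Delta=0$. For $v\ge0$ and $|\Delta-\Lambda|\le\Lambda/2$, we have $|\tilde v-v|\le2|\Delta-\Lambda|/\Lambda$. On the complementary event, use Cauchy–Schwarz with (20) and $\mathbb E[(\tilde v-v)^4\mid v]\le C(1+|v|)^4$. By symmetry, for all $v$,

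$$
\mathbb E[(\tilde v-v)^2\mid v]\le C(1+v^2)e^{-|v|/2}.
$$

Integrating against the density of $v$ gives

$$
\mathbb E(\tilde v/K-z)^2\le C/K^3. \tag{23}
$$

**Many coordinates.** Now let $k\to\infty$ with $K$ fixed. The true value $a=\gamma u$ tends to zero. By dominated convergence, the per-coordinate expectations tend to those computed above. Estimating $z_i$ by $\tilde v_i/K$ and $u$ by zero, (23) shows that

$$
\mathbb EV^*\le k\big(C/K^3+o(1)\big).
$$

The proximal estimate $\hat a$ minimizes $\sum_if_i(a)+ka^2/(8K)$. Given $u$, the variables $f_i'(1)$ are i.i.d., with variances that stay bounded as $k\to\infty$. By (22) and Chebyshev's inequality,

$$
\sum_if_i'(1)+\frac k{4K}<0
$$

with probability tending to one. On this event, convexity gives $\hat a>1$, that is, $\hat u>\sqrt{k/(4K)}$. Since $u$ is standard normal,

$$
\mathbb ER(\hat\theta)\ge(1-o(1))\frac k{4K}.
$$

For $k$ and then $N$ large enough, the ratio of the two risks is at least an absolute constant times $K^2=B^2/4$. ∎
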